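# The Age of Information under Window Flow Control with a Delayed Reverse Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** When status messages can overtake each other, a window flow controlled sender may count only the messages that are not yet obsolete. The distribution of the age of information (AoI) under this rule is known for exponential delays and instantaneous feedback. We ask what happens when feedback takes time, and whether the rule is then still useful. For a greedy sender, exponential forward delays and iid positive feedback delays with finite mean, we obtain the exact AoI distribution. We then consider a constant feedback delay $d>0$ and any iid forward delays with finite mean and CDF $F(y)\sim\mu y$ at $0$. As the window $N$ grows, the age of the greedy sender, multiplied by $\sqrt{N\mu/d}$, converges in distribution to a Gamma law of shape 2. In the same setting, the best limit any sender can achieve is a Rayleigh law, and a tuned Poisson sender attains it. Finally, for exponential forward delays, constant $d$ and large $N$, the rule lowers the mean age of a greedy sender if $d$ is less than $\pi/8$ of the mean round-trip time, and raises it if $d$ is more.

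## I. Introduction

A controller that acts on remote sensor data needs this data to be fresh. The usual measure of freshness is the age of information (AoI), the time since the generation of the newest message received [1]. If the network reorders messages, one delivery can make several messages in transit obsolete.

Rizk and Le Boudec [2] built this effect into flow control. In their $M/M/I_{\max}/I_{\max}^*$ system the window counts only non-obsolete messages, so a delivery also frees the slots of all messages that it has overtaken. We call this an *informative window*. They compute the AoI distribution for Poisson generation and exponential delays, assuming that the sender learns of each delivery at once.

Freeing the slots of useless messages looks like a pure gain. However, slots that are freed together are refilled together, with messages that carry the same timestamp. If feedback takes time, these batches circulate in the control loop. We ask what the AoI is in that case, and whether the informative window still beats a conventional one, in which each message holds its slot until its own acknowledgment returns.

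The **key differences** from [2] and from the analyses of parallel servers in [3]–[6] are: (i) The reverse channel has a delay, so the state space is no longer finite. (ii) We obtain scalar formulas for every window size. (iii) Our limit theorem covers general forward delays, for which we know no formula for the stationary law.

Our contributions are as follows:

- For a greedy sender, exponential forward delays and iid positive feedback delays with finite mean, we derive the exact age distribution at arbitrary times and at informative deliveries. Among feedback delays with a given mean, the constant one minimizes the age stochastically.
- For constant feedback delay and forward delays with finite mean and $F(y)\sim\mu y$, we prove that the rescaled age of the greedy sender has the limiting CCDF $(1+y)e^{-y}$ as the window grows.
- In the same limit, we determine for each age quantile which of the two windows is better, and we identify an optimal sender. For exponential forward delays we also compare the means, which gives the threshold $\pi/8$.

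## II. Problem Statement and System Model

Messages are numbered in order of transmission. Message $n$ is generated and sent at time $S_n$ and received at time $S_n+Y_n$. The forward delays $Y_n$ are iid with CDF $F$. Let $A_t$ be the highest number sent and $D_t$ the highest number received by time $t$. The age is

$$X_t=t-S_{D_t}.$$

The number of non-obsolete messages in transit is $Z_t=A_t-D_t$. A delivery is *informative* if it increases $D_t$. Among messages with equal timestamps, the higher number counts as fresher.

The window consists of $N$ credits, where $N$ is the $I_{\max}$ of [2]. Sending a message costs one credit. When $D_t$ increases by $j$, the receiver returns one acknowledgment that carries $j$ credits. The acknowledgment delays are iid copies of a random variable $R>0$ with law $G$ and mean $d<\infty$, independent of the forward delays. Each acknowledgment releases only its own credits. If $R=d$ is constant, the window constraint reads

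$$A_t\le D_{t-d}+N. \tag{1}$$

The *Poisson sender* of [2] generates messages at rate $\lambda$ and drops those that find no credit. The *greedy sender*, formally $\lambda=\infty$, spends each credit as soon as it arrives. Unless stated otherwise, the sender is greedy. We work under one of two assumptions.

- **(E)** The forward delay is exponential with rate $\mu$, and $G$ is arbitrary.
- **(U)** The feedback delay is a constant $d>0$, $\mathbb E[Y]<\infty$, and $F(y)/y\to\mu\in(0,\infty)$ as $y\downarrow0$.

Under (U), equality in (1) gives

$$S_{n+N}=d+\min_{m\ge n}(S_m+Y_m), \tag{2}$$

where only indices $m<n+N$ can attain the minimum. A constant added to the forward delay can be moved into $d$, which shifts the age by that constant. Thus $d$ stands for the minimum round-trip time.

By (2), the vectors $(S_m+Y_m-S_n)_{n-N\le m<n}$ form a Feller Markov chain. Its components lie between $-d$ and $Y_m$, so it is tight and has an ergodic invariant law. Under (U) we work with any such law. Throughout, $\mathbb P(X>x)$ is the long-run fraction of time during which $X_t>x$. Table I lists the notation.

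**Table I: Notation List**

| Symbol | Meaning |
|---|---|
| $N$, $d$ | Window size, mean feedback delay |
| $K$ | Stationary number of acknowledgments under way |
| $W_t$ | Number of credits under way at time $t$ |
| $\gamma$, $\ell$ | $\gamma=\sqrt{N\mu/d}$ and $\ell=\gamma/\mu$ |
| $C$ | $\sum_{k=0}^N\binom Nk(\mu d)^k/k!$, the Laguerre polynomial $L_N(-\mu d)$ |
| $Q_n(y)$ | $\sum_{k=0}^n\binom{n+1}{k+1}y^k/k!$, the Laguerre polynomial $L_n^{(1)}(-y)$ |

## III. A Time Reversal Approach to the AoI

### A. The Underlying Queuing Model

In this section and the next we assume (E). We describe an acknowledgment by a triple $(s,r,j)$: it leaves at time $s$, travels for time $r$ and carries $j$ credits. Then

$$W_t=\sum_{(s,r,j)} j\,\mathbf 1_{\{s\le t<s+r\}},\qquad Z_t=N-W_t .$$

Each non-obsolete message is delivered at rate $\mu$, and the delivery of the $j$th oldest one releases $j$ credits. The acknowledgments therefore form a marked point process with stochastic intensity $\mathbf 1_{\{j\le Z_{s^-}\}}$ with respect to

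$$\nu=\mu\,ds\otimes G(dr)\otimes(\text{counting measure on }\{1,\dots,N\}).$$

The state at time $t$ is the set of triples $(s-t,r,j)$ of the acknowledgments under way. It is a Markov process.

On the finite subsets $\omega$ of a region of finite $\nu$-measure, define a measure $\Lambda$ by $\int g\,d\Lambda=\sum_{k\ge0}\frac1{k!}\int g\,d\nu^{\otimes k}$. It factorizes over disjoint regions and satisfies

$$\int\prod_{p\in\omega}h(p)\,d\Lambda(\omega)=\exp\Big(\int h\,d\nu\Big). \tag{3}$$

### B. The Stationary Regime

**Theorem III.1.** *Under (E), the state has a unique stationary law. In the stationary regime, for each $x\ge0$, the set $\omega$ of acknowledgments that are under way at some time in $[0,x]$ has the density*

$$\frac1C\,\mathbf 1_{\{W_t\le N\text{ for all }t\in[0,x]\}}\exp\Big(-\mu\int_0^x(N-W_t)\,dt\Big) \tag{4}$$

*with respect to $\Lambda$ on the region $\{s\le x,\ s+r>0\}$. In particular,*

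$$\mathbb P(K=k)=\frac1C\binom Nk\frac{(\mu d)^k}{k!}. \tag{5}$$

The proof uses the fact that (4) does not depend on the direction of time.

*Proof.* Let $\pi$ have the density $C^{-1}\mathbf 1_{\{W_0\le N\}}$ with respect to $\Lambda$ on $\{s\le0<s+r\}$. For each $j$ this region has $\nu$-measure $\mu d$, and there are $\binom Nk$ vectors of $k$ positive integers with sum at most $N$. Hence $\pi$ is a probability and satisfies (5).

Start the process with law $\pi$. By the likelihood formula for marked point processes [7, Sect. 7.3], the acknowledgments emitted in $(0,x]$ have the conditional density

$$\prod_i\mathbf 1_{\{j_i\le Z_{s_i^-}\}}\exp\Big(-\mu\int_0^xZ_t\,dt\Big).$$

Since $W_t$ increases only at emissions, the product of this density with that of $\pi$ equals (4) almost everywhere.

The reflection $(s,r,j)\mapsto(x-s-r,r,j)$ preserves $\nu$ and, up to a null set, the region. It turns $W_t$ into $W_{x-t}$ except at finitely many times. It therefore preserves (4). Consequently, the state at time $x$ is distributed as the image of $\pi$ under $(s,r,j)\mapsto(-s-r,r,j)$. This image is $\pi$, so $\pi$ is stationary.

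From any state, with positive probability no informative delivery occurs until all pending acknowledgments have arrived. The empty state is thus accessible from everywhere, which gives uniqueness and ergodicity. ∎

By Little's law, informative deliveries occur at the rate

$$\hat\lambda=\mu\,\mathbb E[Z]=\frac{\mathbb E[K]}{d}=\frac{\mu\,Q_{N-1}(\mu d)}{C}, \tag{6}$$

which depends on $G$ only through its mean.

## IV. Computing Age Performance Metrics

### A. Arbitrary Feedback Delay

**Theorem IV.1.** *Assume (E). For $x\ge0$, define $b_j(x)$ and $c_n(x)$ by*

$$b_j(x)=\mathbb E\Big[\frac2j\big(e^{j\mu(x\wedge R)}-1\big)+\mu|x-R|\,e^{j\mu(x\wedge R)}\Big] \tag{7}$$

*and the formal power series $\sum_{n\ge0}c_n(x)z^n=\exp\big(\sum_{j\ge1}b_j(x)z^j\big)$. The age at an arbitrary time and the age just after an informative delivery satisfy, respectively,*

$$\mathbb P(X>x)=\frac{e^{-N\mu x}}{C}\sum_{n=0}^Nc_n(x),\qquad 
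\mathbb P^\circ(X_{0^+}>x)=\frac{e^{-N\mu x}}{Q_{N-1}(\mu d)}\sum_{n=0}^N(N-n)\,c_n(x). \tag{8}$$

Given the $b_j$, the recursion $c_0=1$, $nc_n=\sum_{j=1}^njb_jc_{n-j}$ evaluates (8) in $O(N^2)$ operations.

*Proof.* Let $J$ be the total number of credits in the set $\omega$ of Theorem III.1. Then $J=W_0+D_x-D_0$, so $A_0-D_x=N-J$. Almost surely, $X_x>x$ holds if and only if $D_x\le A_0$, that is, $J\le N$.

On this event the indicator in (4) equals one. Moreover, $\int_0^xW_t\,dt=\sum_\omega j\,\varphi(s,r)$, where $\varphi(s,r)$ is the length of $[s,s+r)\cap[0,x]$. So (4) becomes

$$C^{-1}e^{-N\mu x}\prod_{\omega}e^{j\mu\varphi(s,r)}.$$

As $s$ runs from $-r$ to $x$, the function $\varphi$ rises with slope one to $x\wedge r$, stays there for a length $|x-r|$, and falls back with slope $-1$. Hence $\mu\,\mathbb E\int_{-R}^xe^{j\mu\varphi(s,R)}ds=b_j(x)$. We apply (3) with $h=z^je^{j\mu\varphi}$ and compare coefficients to obtain

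$$\mathbb P(J=n)=C^{-1}e^{-N\mu x}c_n(x),\qquad 0\le n\le N.$$

This proves the first formula.

At time $x$ there are $(N-J)^+$ non-obsolete messages older than $x$. Informative deliveries with age above $x$ therefore occur at rate $\mu\,\mathbb E[(N-J)^+]$. Division by (6) gives the second formula. ∎

**Corollary IV.2.** *Under (E), the age $X$ increases stochastically when $R$ increases in the convex order. In particular, for a given mean $d$, constant feedback delay minimizes $\mathbb P(X>x)$ for all $x$.*

*Proof.* The expression inside (7), as a function of $R=r$, has derivative $\mu e^{j\mu r}(1+j\mu(x-r))$ for $r\le x$ and $\mu e^{j\mu x}$ for $r\ge x$. This derivative is continuous and nondecreasing, so the expression is convex. Each $c_n$ is nondecreasing in each $b_j$, and $C$ depends only on the mean. ∎

### B. Constant Feedback Delay

**Theorem IV.3.** *Under (E) with $R=d$,*

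$$\mathbb P(X>x)=\frac{e^{-N\mu(x-d)^+}}{C}\Big[Q_N(\mu|x-d|)-e^{-\mu(x\wedge d)}\,Q_{N-1}(\mu|x-d|)\Big]. \tag{9}$$

*Proof.* Put $w=ze^{\mu(x\wedge d)}$. Summing (7) gives

$$\frac1{1-z}\sum_nc_nz^n=\frac{1-z}{(1-w)^2}\exp\Big(\frac{\mu|x-d|\,w}{1-w}\Big).$$

We take the coefficient of $z^N$, using $\sum_nQ_n(y)w^n=(1-w)^{-2}e^{yw/(1-w)}$. ∎

The following consequences of (5) and (9) are derived in Appendix A.

**Lemma IV.4.** *Assume (E) with $R=d$, fix $\mu$ and $d$, and let $N\to\infty$. Then $\mathbb E[K]\sim\gamma d$ and $\gamma\,\mathbb E[X]\to2$. For each fixed $h>0$, $\mathbb P(X>h)$ decays faster than any power of $N$.*

## V. Computing the Large-Window Limit

We now drop the exponential assumption. The parameters $F$ and $d$ remain fixed as $N$ grows.

**Theorem V.1.** *Under (U), for every $y\ge0$,*

$$\lim_{N\to\infty}\mathbb P(\gamma X>y)=(1+y)\,e^{-y}. \tag{10}$$

Over a bounded number of round trips only the behavior of $F$ near zero matters. This does not suffice, because in the stationary regime the messages might have gathered in one part of the round trip. We exclude this by a throughput bound that follows from the exact solution. We then identify the local law of the sending times and apply Palm inversion.

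### A. Computation of the Throughput

Let $\delta=\mathbb E[S_1-S_0]$.

**Lemma V.2.** *Under (U), $N\delta\to d$ and $\liminf_N\gamma(N\delta-d)\ge1$.*

*Proof.* Let $M=\lceil\sqrt N\rceil$. By (2),

$$d\le S_N-S_0\le d+S_M-S_0+\min_{0\le m\le M}Y_m .$$

Taking expectations gives $N\delta\to d$.

Fix $\mu'>\mu$ and choose $h>0$ with $F(y)\le1-e^{-\mu'y}$ on $[0,h]$. We can couple the delays with iid exponential variables $Y'_m$ of rate $\mu'$ so that $Y_m\ge Y'_m\wedge h$. Primes refer to the system driven by $Y'$.

Start both systems with messages $0,\dots,N-1$ sent at time $0$. Two solutions of (2) with the same delays stay within a bounded distance of each other. Hence $S_n/n\to\delta$ and $S'_n/n\to\delta'$ almost surely for this initial state as well.

Let $e_n=(S'_{n+N}-d-S'_n-h)^+$. For $m\ge n$,

$$S'_m+Y_m\ge\min(S'_m+Y'_m,\ S'_n+h)\ge S'_{n+N}-d-e_n .$$

Therefore

$$S'_{n+N}-S_{n+N}\le e_n+\max_{n\le m<n+N}(S'_m-S_m),$$

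and by induction $S'_n-S_n\le\sum_{i\le n-N}e_i$.

Now $e_i$ is the time during which message $i$ of the primed system is in transit, non-obsolete and older than $h$. At most $N$ messages are in this condition at once, and then $X'_t>h$. Hence

$$\sum_{i\le n-N}e_i\le N\int_0^{S'_n}\mathbf 1_{\{X'_t>h\}}\,dt,$$

where $X'_t=\infty$ before the first delivery. Dividing by $n$ gives $\delta'-\delta\le N\delta'\,\mathbb P(X'>h)$. By Lemma IV.4 this bound decays faster than any power of $N$.

Little's law for the credits under way gives $d/\delta'=N-\mathbb E[Z']$. With (6) and Lemma IV.4,

$$N\delta'-d=\delta'\,\mathbb E[Z']\sim\frac dN\cdot\frac{\mathbb E[K']}{\mu'd}\sim\sqrt{\frac{d}{N\mu'}} .$$

Letting $\mu'\downarrow\mu$ completes the proof. ∎

### B. Decomposition into Rounds

We measure time in units of $1/\gamma$ and message numbers in units of $\ell$. The sending profile of round $i$ is

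$$S^i(u)=\gamma\big(S_{\lfloor u\ell\rfloor+iN}-S_0-id\big),\qquad u\ge0 .$$

Since $\gamma\ell=N/d$, Lemma V.2 gives

$$\lim_N\mathbb E[S^0(u)]=u,\qquad\liminf_N\mathbb E[S^k(0)]\ge k. \tag{11}$$

Changing an index by one changes a profile by a variable of mean $\gamma\delta\to0$, so we ignore rounding.

Iterating (2) and using that $S^0$ is nondecreasing, we obtain

$$S^k(u)=\min_{v\ge u}\big(S^0(v)+T(u,v)\big), \tag{12}$$

where

$$T(u,v)=\gamma\min\Big\{\sum_{i=0}^{k-1}Y_{m_i+iN}:\ \lfloor u\ell\rfloor\le m_{k-1}\le\dots\le m_0\le\lfloor v\ell\rfloor\Big\}.$$

The passage time $T(u,v)$ is nonincreasing in $v$.

Let $\psi(t)=F^{-1}(1-e^{-\mu t})$. From $Y_0,\dots,Y_{kN-1}$ and independent extra randomness, construct iid exponential variables $\eta^i_m$ of rate $\mu$, for $0\le i<k$ and $m\ge0$, such that $Y_{m+iN}=\psi(\eta^i_m)$ whenever $m<N$. Define $\tilde T$ like $T$, with $\eta^i_{m_i}$ in place of $Y_{m_i+iN}$. Appendix B proves two elementary facts.

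- **(P1)** $T(0,k/2)/k$ is bounded in $L^2$, uniformly in $k$ and in large $N$.
- **(P2)** For fixed $k$ and $0\le u<v_1\le v_2$, $\sup_{v_1\le v\le v_2}|T(u,v)-\tilde T(u,v)|\to0$ in probability as $N\to\infty$.

For $a>0$, let $B_a^0(u)$ be the sum of the first $\lfloor u\ell\rfloor$ terms of an iid sequence that is independent of everything else. Each term is exponential with mean $a$ with probability $a/(a+\ell)$, and is zero otherwise. Put

$$B_a^k(u)=\min_{v\ge u}\big(B^0_a(v)+\tilde T(u,v)\big). \tag{13}$$

The next lemma is a known Burke property of batch queues [8]. Appendix C recalls the proof.

**Lemma V.3.** *The process $B_a^k(\cdot)-B_a^k(0)$ has the law of $B^0_a$. The variable $B_a^k(0)$ is a sum of $k$ iid exponential variables with mean $a\ell/(a+\ell)$.*

From now on we let first $N\to\infty$ and then $k\to\infty$. We write $V=o_k$ if $\lim_k\limsup_N\mathbb P(|V|>\varepsilon k)=0$ for every $\varepsilon>0$. "With high probability" refers to the same order of limits. By Chebyshev's inequality,

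$$B_a^0(ck)=a^2ck+o_k,\qquad B_a^k(0)=ak+o_k. \tag{14}$$

**Lemma V.4.** *The following hold for both $T$ and $\tilde T$.*

1. *For every $c>0$, $T(0,ck)=k/(4c)+o_k$.*
2. *Let $\Phi$ be a random nondecreasing profile, possibly dependent on the delays, with $\Phi(0)=0$ and $\Phi(ck)=a^2ck+o_k$ for all $c>0$. Then every minimizer of $\Phi(v)+T(0,v)$ equals $k/(2a)+o_k$.*

*Proof.* By (13) and (14), $\tilde T(0,ck)\ge(a-a^2c)k+o_k$. The choice $a=1/(2c)$ gives the lower bound in part 1, and (P2) transfers it to $T$.

We next prove part 2 under the extra hypothesis that the minimum is at most $ak+o_k$. By monotonicity, the objective is at least $(a^2c+1/(4c'))k+o_k$ on $[ck,c'k]$. It is at least $2ak+o_k$ for $v\ge2k/a$. Now $a^2c+1/(4c)>a$ unless $c=1/(2a)$. Hence $[0,2/a]$, with any open neighborhood of $1/(2a)$ removed, is covered by finitely many intervals $[c,c']$ with $a^2c+1/(4c')>a$. With high probability, no minimizer $v$ has $v/k$ in one of these intervals or above $2/a$.

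By (14), this applies to $B^0_a$ and $\tilde T$. Let $v_a$ be a minimizer. If $a>1/(2c)$, then with high probability $v_a\le ck$, and so

$$\tilde T(0,ck)\le\tilde T(0,v_a)=B^k_a(0)-B^0_a(v_a)=ak/2+o_k .$$

Letting $a\downarrow1/(2c)$ and using (P2) completes part 1. The extra hypothesis in part 2 now always holds, as we see by taking $v=k/(2a)$. ∎

### C. Computation of the Local Sending Process

We first show that the messages are spread evenly on large scales.

**Lemma V.5.** *For every $c>0$, $S^0(ck)=ck+o_k$.*

*Proof.* By (12), the variable

$$\Delta=S^0(k/2)+T(0,k/2)-S^k(0)$$

is nonnegative. By (11), (P1) and Lemma V.4,

$$\limsup_k\limsup_N\mathbb E[\Delta]/k\le\tfrac12+\tfrac12-1=0 .$$

Thus $\Delta=o_k$. For $w>0$, we use (12) again at $v=(\frac12+w)k$ to get

$$S^0(v)-S^0(k/2)\ge T(0,k/2)-T(0,v)-\Delta=\frac{wk}{1+2w}+o_k .$$

By stationarity, the same bound holds for the increment of $S^0$ over any given interval of length $wk$. Take $w=c/n$ and add $n$ consecutive increments. This gives $S^0(ck)\ge ck/(1+2c/n)+o_k$ for every $n$, hence $S^0(ck)\ge ck+o_k$.

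The negative part of $S^0(ck)/k-c$ is bounded by $c$, so its mean tends to zero. By (11), the mean of the positive part then tends to zero too. ∎

Let $B$ be a compound Poisson process with unit rate and unit-mean exponential jumps. Let $\Pi$ be an independent unit-rate Poisson process on $\mathbb R_+^2$.

**Lemma V.6.** *As $N\to\infty$, the finite-dimensional marginals of $S^0$ and the point process $\Pi_N=\{(m/\ell,\gamma Y_m):m\ge0\}$ converge jointly in distribution to those of $(B,\Pi)$.*

*Proof.* Fix $u>0$ and $a<1$. Let $v$ be a minimizer in (12) for $S^k(u)$, and let $v'$ be a minimizer in (13) for $B_a^k(0)$. By stationarity and Lemmas V.4 and V.5, $v=k/2+o_k$ and $v'=k/(2a)+o_k$. So with high probability

$$u<k/4\le v\le\min(k,v').$$

On this event, take optimal index sequences for $\tilde T(u,v)$ and $\tilde T(0,v')$. Their coordinatewise minimum is admissible for $\tilde T(0,v)$, and their coordinatewise maximum is admissible for $\tilde T(u,v')$. The total weight is unchanged, so

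$$\tilde T(0,v)+\tilde T(u,v')\le\tilde T(u,v)+\tilde T(0,v').$$

Together with (12), (P2) and (13), this gives

$$\begin{aligned}
S^k(u)-S^k(0)&\ge T(u,v)-T(0,v)\\
&=\tilde T(u,v)-\tilde T(0,v)+o(1)\\
&\ge\tilde T(u,v')-\tilde T(0,v')+o(1)\\
&\ge B_a^k(u)-B_a^k(0)+o(1).
\end{aligned}$$

Here $o(1)$ tends to zero in probability as $N\to\infty$ with $k$ fixed.

Let $\Gamma=[S^k(u)-S^k(0)]-[B_a^k(u)-B_a^k(0)]$. We have shown that its negative part tends to zero in probability. This negative part is at most $B_a^k(u)-B_a^k(0)$, which is bounded in $L^2$ by Lemma V.3. Also, $\mathbb E[\Gamma]\to(1-a^2)u$ as $N\to\infty$. Therefore

$$\limsup_k\limsup_N\mathbb E|\Gamma|\le(1-a^2)\,u. \tag{15}$$

By stationarity, $S^k(\cdot)-S^k(0)$ and $(Y_{m+kN})_{m\ge0}$ have the same joint law as $S^0$ and $(Y_m)_{m\ge0}$. By construction, $B_a^k$ is independent of $(Y_{m+kN})_{m\ge0}$.

By Lemma V.3, the increments of $B^k_a$ converge to those of a compound Poisson process with rate $a$ and exponential jumps of mean $a$. Moreover, $\Pi_N$ converges to $\Pi$ because $\ell F(y/\gamma)\to y$. We apply (15) at finitely many values of $u$ and let $a\uparrow1$. ∎

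### D. Age Distribution at Arbitrary Points in Time

*Proof of Theorem V.1.* For $r>0$, let $\chi_N(r)$ be the indicator that no point $(u,y')$ of $\Pi_N$ satisfies

$$r\le S^0(u)\quad\text{and}\quad S^0(u)+y'\le r+y .$$

It equals one exactly when the rescaled age at time $r+y$ exceeds $y$. Palm's inversion formula [9] gives

$$\mathbb P(\gamma X>y)=\frac1{\mathbb E[S^0(1)]}\,\mathbb E\Big[\int_0^{S^0(1)}\chi_N(r)\,dr\Big]. \tag{16}$$

Define $\chi$ in the same way from $(B,\Pi)$.

By Skorokhod's representation, we may assume that $\Pi_N\to\Pi$ and that $S^0(u)\to B(u)$ at all rational $u$, almost surely. By monotonicity, $S^0(u_N)\to B(u)$ whenever $u_N\to u$ and $B$ is continuous at $u$. By independence, $B$ is continuous at the first coordinate of every point of $\Pi$. Since $B(u)\to\infty$, only finitely many points matter for bounded $r$.

Hence $\chi_N(r)\to\chi(r)$ for almost every $r$, and the integral in (16) converges almost surely. It is bounded by $S^0(1)$, which is uniformly integrable because its mean tends to $1=\mathbb E[B(1)]$. The limit of (16) is therefore

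$$\int_0^\infty\mathbb E\Big[\mathbf 1_{\{B(1)\ge r\}}\exp\Big(-\int_0^\infty\mathbf 1_{\{B(u)\ge r\}}\,(r+y-B(u))^+du\Big)\Big]dr .$$

The positive levels visited by $B$ form a unit-rate Poisson process, and each level is held for an independent unit-mean exponential length. The first indicator depends only on the levels below $r$ and their lengths. The exponential depends only on the other levels and their lengths. The two factors are thus independent.

The expectation of the first factor integrates to $\mathbb E[B(1)]=1$. The expectation of the second is

$$\exp\Big(-\int_0^y\Big(1-\frac1{1+s}\Big)ds\Big)=(1+y)e^{-y}.\qquad∎$$

## VI. Evaluation

### A. Comparison with the Conventional Window

In a conventional window, each of the $N$ slots sends a fresh message a time $d$ after its previous message was delivered, whether or not that message was obsolete. The slots are independent stationary renewal processes. Let $X^c$ be the resulting age, and let

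$$\kappa=\frac{d}{d+\mathbb E[Y]}$$

be the ratio of the minimum to the mean round-trip time. For $0<\varepsilon<1$, define $y_\varepsilon>0$ by $(1+y_\varepsilon)e^{-y_\varepsilon}=\varepsilon$, and put $\kappa_\varepsilon=2\ln(1/\varepsilon)/y_\varepsilon^2$.

**Theorem VI.1.** *Under (U), $\mathbb P(\gamma X^c>y)\to e^{-\kappa y^2/2}$ as $N\to\infty$. The ages $x_\varepsilon$ and $x_\varepsilon^c$ that $X$ and $X^c$ exceed with probability $\varepsilon$ satisfy $x_\varepsilon/x^c_\varepsilon\to\sqrt{\kappa/\kappa_\varepsilon}$. If in addition the forward delay is exponential, then*

$$\frac{\mathbb E[X]}{\mathbb E[X^c]}\to\sqrt{\frac{8\kappa}{\pi}} . \tag{17}$$

*Proof.* Let $p(x)$ be the probability that the age produced by one slot is at most $x$. Then $\mathbb P(X^c>x)=(1-p(x))^N$. A slot sends at most one message in an interval of length $x<d$, so Campbell's formula gives

$$p(x)=\frac{\int_0^xF(s)\,ds}{d+\mathbb E[Y]}\sim\frac{\kappa\mu x^2}{2d}\qquad(x\downarrow0).$$

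This proves the first claim. With Theorem V.1 it also proves the second.

For a small fixed $h$ and some $c>0$, $(1-p(x))^N$ is at most $e^{-cNx^2}$ on $[0,h]$. Beyond $h$ it is at most $(1-p(h))^{N-1}(1-p(x))$, and $1-p$ is integrable for exponential delays. Hence $\gamma\,\mathbb E[X^c]\to\sqrt{\pi/(2\kappa)}$, and (17) follows from Lemma IV.4. ∎

For large $N$, the informative window is thus better below the thresholds of Table II and worse above them. It can lose even though, by Lemma V.2, it sends asymptotically $1/\kappa>1$ times as many messages. Lemma V.6 gives the reason: these messages leave in batches with a size of order $\sqrt N$.

**Table II: Thresholds on $\kappa$ for large $N$**

| Mean (exponential delays) | $\varepsilon=0.5$ | $\varepsilon=10^{-1}$ | $\varepsilon=10^{-2}$ | $\varepsilon=10^{-3}$ |
|---|---|---|---|---|
| $\pi/8\approx0.393$ | 0.492 | 0.304 | 0.209 | 0.162 |

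The reversal already occurs for $N=2$. For exponential delays with $\mu=1$, we integrate (9) with $N=2$, and the square of (9) with $N=1$, to obtain

$$\mathbb E[X]=\frac{\frac{11}8+2d+\frac32d^2+\frac16d^3-\frac14e^{-d}}{1+2d+\frac12d^2},\qquad
\mathbb E[X^c]=\frac{\frac74+2d+2d^2+\frac13d^3-\frac12e^{-d}}{(1+d)^2}.$$

Table III evaluates these expressions. The entry $1.250$ agrees with the known mean for two zero-wait servers [5].

**Table III: Mean age for $N=2$ and $\mu=1$**

| | $d\downarrow0$ | $d=1$ | $d=2$ | $d=3$ | $d=5$ |
|---|---|---|---|---|---|
| Informative window | 1.125 | 1.414 | 1.811 | 2.205 | 2.966 |
| Conventional window | 1.250 | 1.475 | 1.817 | 2.170 | 2.873 |

### B. Comparison with the Best Sender

**Theorem VI.2.** *Assume (U).*

1. *For each $N$, take any stationary sender that obeys (1) and whose decisions up to time $t$ depend on the channel only through the deliveries up to time $t-d$. Then $\liminf_N\mathbb P(\gamma X>y)\ge e^{-y^2/2}$ for all $y\ge0$.*
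2. *The Poisson sender with $\lambda=(N-N^{3/4})/d$ achieves $\mathbb P(\gamma X>y)\to e^{-y^2/2}$ for all $y\ge0$.*

*Proof.* By (1), $A_t-A_{t-d}\le N$, so the sending rate is at most $N/d$. For $x<d$, the sending times in $[0,x]$ are independent of the delays of the messages sent at those times. Jensen's inequality and Campbell's formula give

$$\mathbb P(X>x)=\mathbb E\prod_{S_m\in[0,x]}\big(1-F(x-S_m)\big)\ge\exp\Big(\frac Nd\int_0^x\ln(1-F(s))\,ds\Big).$$

Setting $x=y/\gamma$ proves part 1.

For part 2, let $M=\lceil N^{2/3}\rceil$ and $h=N^{-1/3}$. If the sender has no credit at time $t$, one of two events occurs.

- More than $N-M$ messages were generated in $(t-d-h,t]$. This has vanishing probability by Chebyshev's inequality.
- Some $M$ consecutive messages $n,\dots,n+M-1$ were all sent by time $t-d-h$, and none was received by time $t-d$.

For a given $n$, the second event lasts for a time of at most $(\min_{n\le m<n+M}Y_m-h)^+$. It therefore occupies a fraction of time of at most $\lambda(1-F(h))^{M-1}\mathbb E[Y]$, which tends to zero. Since Poisson arrivals see time averages, the fraction $\beta$ of dropped messages tends to zero.

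Give the dropped messages fictitious independent delays. If they were delivered, the CCDF of the age would be $\exp(-\lambda\int_0^xF)$, which tends to $e^{-y^2/2}$ at $x=y/\gamma$. Dropping a message with delay $Y$ changes the event $\{X_t>x\}$ for a time of at most $(x-Y)^+$. The drops thus change the CCDF by at most $\beta\lambda\int_0^xF\to0$. ∎

Since $(1+y)e^{-y}>e^{-y^2/2}$ for $y>0$, the greedy sender is asymptotically worse than the tuned Poisson sender at every quantile. The means of the two limit laws differ by the factor $\sqrt{8/\pi}\approx1.60$. This contrasts with the numerical results for instantaneous feedback in [2], where the mean age decreases with $\lambda$. Since $\kappa<1$, the informative window with the tuned Poisson sender also beats the conventional window of Section VI-A in the limit.

## VII. Related Work

The closest work is [2], which introduced the informative window, described it as a batch queue, and analyzed it by Palm calculus and time reversal. Overtaking without a window is studied in [3], and parallel servers with preemption in [4]. The work in [5] gives age distributions for two servers with a generate-at-will source, and shows gains from preempting obsolete messages and from pausing after a transmission. The recent work [6] gives matrix-exponential age distributions for the Erlang loss system. None of these models has a feedback delay.

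Two-way delay is treated for stop-and-wait sampling in [10] and for one or two outstanding requests in [11]. Sampling and retransmission with delayed acknowledgments are studied in [12], and the age under selective repeat ARQ in [13]. The work in [14] analyzes window flow control with feedback delay and random service by network calculus. We are not aware of an earlier age distribution for the informative window with delayed feedback.

Our methods have the following sources. The insensitivity in (5) is of the kind known for closed networks with travel times and for reversible queues [15], [16]. The step that yields the age is the factorization of (4) on the event $\{X_x>x\}$.

The passage time $T$ belongs to the directed first-passage model of Seppäläinen [17]. O'Connell [18] and Martin [8] computed its time constant for exponential and related weights through batch queues. Lemma V.3 and the variational argument in Lemma V.4 follow this work. Comparing increments with stationary profiles by crossing optimal paths is a standard technique in last-passage percolation [19], [20]. We add Lemmas V.2 and V.5, which make this technique applicable to the stationary closed loop with general delays.

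## VIII. Conclusion

We studied the AoI when a window counts only non-obsolete messages and feedback is delayed. For a greedy sender and exponential forward delays, a reflection in time gives the exact age distribution. For constant feedback delay and the general forward delays of (U), the rescaled age has a Gamma limit that depends on $F$ only through its slope at zero. In that limit, freeing the slots of obsolete messages helps a greedy sender only if the fixed part of the round-trip time is small enough, while a tuned Poisson sender is optimal.

For non-exponential forward delays we proved convergence in distribution only. Whether the threshold $\pi/8$ for the mean holds under (U) in general remains open. So do the exact age distribution for finite $\lambda$ with $d>0$, and the limit law when $F(y)\sim cy^\alpha$ with $\alpha\ne1$.

## IX. Appendix

### A. Proof of Lemma IV.4

Let $L=\gamma d=\sqrt{N\mu d}$. By (5),

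$$\frac{\mathbb P(K=k+1)}{\mathbb P(K=k)}=\Big(1-\frac kN\Big)\frac{L^2}{(k+1)^2}.$$

Fix $0<\varepsilon<1$. For large $N$, this ratio is at most $(1+\varepsilon)^{-1}$ when $k\ge(1+\varepsilon)L$, and at least $1+\varepsilon$ when $k+1\le(1-\varepsilon)L$. Hence $\mathbb P(|K-L|\ge\varepsilon L+i)=O((1+\varepsilon)^{-i})$, uniformly in $N$. It follows that $K/L\to1$ in mean and that $\mathbb P(K<L/2)=O(e^{-cL})$ for some $c>0$.

For $x\le d$, Pascal's rule turns (9) into

$$\mathbb P(X>x)=\mathbb E\Big[\Big(1-\frac xd\Big)^K\Big(1+(1-e^{-\mu x})\frac{N-K}{K+1}\Big)\Big]. \tag{18}$$

The second factor is at most $N+1$. This gives the claim about $\mathbb P(X>h)$.

At $x=y/\gamma$, the integrand of (18) tends to $(1+y)e^{-y}$ in probability. On $\{K\ge L/2\}$ it is at most $(1+2y)e^{-y/2}$. The complementary event contributes $O(NLe^{-cL})$ to the integral over $0\le y\le L$. Thus $\gamma\int_0^d\mathbb P(X>x)\,dx\to2$.

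Finally, by (9),

$$\int_d^\infty\mathbb P(X>x)\,dx\le\frac1C\int_0^\infty e^{-N\mu t}Q_N(\mu t)\,dt=\frac{(1+1/N)^{N+1}-1}{\mu C}\le\frac3{\mu C},$$

and $C$ grows faster than any power of $N$. ∎

### B. Proof of (P1) and (P2)

Choose $h>0$ with $F(y)\ge\mu y/2$ on $[0,h]$. For fixed $c>0$ and $M=\lfloor c\ell\rfloor$, Markov's inequality gives

$$\mathbb E\Big[\big(\gamma\min_{1\le m\le M}Y_m\big)^2\Big]\le\gamma^2\!\int_0^h2y\,e^{-M\mu y/2}dy+\gamma^2(1-F(h))^{M-3}\!\int_h^\infty2y\Big(\frac{\mathbb E[Y]}{y}\Big)^3dy .$$

The right-hand side is bounded as $N\to\infty$.

Split $[u,v]$ into $k$ equal blocks. Assign them to the rounds in decreasing order, and choose the smallest delay in each. This bounds $T(u,v)$ by a sum of $k$ such minima with $c=(v-u)/k$. The case $c=1/2$ proves (P1).

The same bound shows that $T(u,v_1)$ and $\tilde T(u,v_1)$ are tight for fixed $k$. By monotonicity in $v$, all weights on optimal sequences are then $O(1/\gamma)$ in probability, uniformly in $v\in[v_1,v_2]$. For large $N$, all indices involved are below $N$.

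The function $\psi$ is nondecreasing and $\psi(t)/t\to1$ as $t\downarrow0$. Hence the ratio of the two kinds of weights tends to one on the optimal sequences of either problem. Evaluating each problem on the optimal sequence of the other proves (P2). ∎

### C. Proof of Lemma V.3

We use unscaled units and put $\rho=\gamma/a$. The profile $b(n)$ has iid increments $I_n$, which are zero with probability $\rho/(\mu+\rho)$ and otherwise exponential with rate $\rho$. Equation (13) is the $k$-fold iteration of the map $b'(n)=\min_{m\ge n}(b(m)+\eta_m)$.

Put $\xi_n=b'(n)-b(n)$ and $V_n=I_n+\xi_{n+1}$. Then

$$\xi_n=\min(V_n,\eta_n),\qquad I'_n:=b'(n+1)-b'(n)=(V_n-\eta_n)^+ .$$

Suppose that $\xi_{n+1}$ is exponential with rate $\mu+\rho$ and independent of $(I_n,\eta_n)$. Multiplying Laplace transforms shows that $V_n$ is exponential with rate $\rho$. By memorylessness, $\xi_n$ and $I'_n$ are independent and have the laws of $\xi_{n+1}$ and $I_n$.

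Start this recursion at index $M$ with an independent exponential $\xi_M$. By downward induction, $\xi_0,I'_0,\dots,I'_{M-1}$ are independent and have these laws. Since $b(M)\to\infty$, the boundary value has no effect on any fixed index once $M$ is large.

Hence $b'$ has the increment law of $b$, and $\xi_0$ is independent of the increments of $b'$. Iterating over the rounds proves the lemma, since $\gamma/(\mu+\rho)=a\ell/(a+\ell)$. ∎
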